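# A Short Proof of the Bayesian Sanov Theorem: the Case of Pólya Urn Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Sanov Theorem (BST) of Grendár, Judge and Niven gives the exponential decay rate of the posterior for a Pólya urn whose size is asymptotically proportional to the sample size. We prove it by one short argument for all values of the replacement parameter, using neither the Gamma function nor an earlier Sanov-type theorem. The prior mass of near-minimizers of the rate is assumed not to be exponentially small. The original proof uses this condition without stating it, and we show that the theorem is false if it is dropped.

**Keywords:** Pólya L-divergence, posterior large deviations, misspecification, martingale

**AMS:** 60F10, 60F15

## 1 Introduction

A Bayesian who puts a prior on a set $\Phi$ of sampling distributions would like to know where the posterior settles as data accumulate, whether or not $\Phi$ contains the true distribution $r$. A Bayesian Sanov Theorem (BST) answers this by computing the exponential rate at which subsets of $\Phi$ lose posterior mass. For *iid* data such results go back to [2], [4] and [5]. Dependent data with a fixed prior are treated in [13].

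In [7], Grendár, Judge and Niven gave a BST for the multicolor Pólya urn, where the urn and the prior change with the sample size. The result reappears, with the same argument, as Theorem 2.4 of [6]. We know of no other proof. That argument has three cases, according to the sign of the replacement parameter $c$. For $c>0$ and $c<0$, the likelihood is given two different Gamma function representations, which are estimated by the inequalities of [10]. For $c=0$, [7] refers to [5]. The required law of large numbers is drawn from the Sanov Theorem for Pólya sampling [8], which has a three-case proof of its own.

The proof given here rests on one observation: the log-likelihood is a Riemann sum of monotone functions, and the Pólya L-divergence is, up to sign and a constant, the corresponding integral. This holds for every $c$. The law of large numbers is proved directly from one martingale, also for every $c$. Beyond elementary analysis and the Borel–Cantelli Lemma, only the Azuma–Hoeffding inequality is quoted.

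The tools are classical. Comparing a sum with an integral is the textbook way to estimate factorials. The martingale is a rescaling of the familiar proportion of one color in the urn, and for $c=-1$ it was used by Serfling [12]. The last step is Laplace's principle, which also underlies [4], [5] and [6].

One hypothesis must be added to the statement printed in [7]: the prior must not be exponentially small where the rate is nearly minimal. This is a version, for priors that vary with $n$, of the Schwartz-type condition [11] imposed in the *iid* case by [6, Theorem 2.1].

Sections 2–4 describe the urn, the Bayesian setting and the divergence. The theorem is stated and proved in Section 5, and consistency is deduced in Section 6. Section 7, which the proof does not use, explains in what sense the condition on the prior is necessary.

## 2 Multicolor Pólya Urn Sampling

Fix $m\ge 2$ colors and $c\in\mathbb Z$. An urn starts with $N$ balls, of which $\alpha_i\ge1$ have color $i$. Each of $n$ successive draws changes the number of balls of the drawn color by $c$; see [3]. As in [7], all urns satisfy $-nc\le\min_i\alpha_i$. The vector $q\triangleq(\alpha_1,\dots,\alpha_m)/N$ is then called a *configuration*.

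A sequence $x^n$ in which color $i$ occurs $n_i$ times has probability

$$\pi(x^n\,|\,q;c)=\frac{\prod_{i=1}^m\prod_{k=0}^{n_i-1}(q_i+kc/N)}{\prod_{k=0}^{n-1}(1+kc/N)}.\tag{1}$$

Its empirical measure is $\nu^n\triangleq(n_1,\dots,n_m)/n$. Since $\min_i\alpha_i\le N/2$, the number of balls after $k$ draws satisfies

$$N/2\le N+kc\le(1+|c|)N\qquad(0\le k\le n\le N).\tag{2}$$

## 3 Bayesian Embedding

Let $\Delta$ be the closed simplex of probability vectors on the set $\mathscr X$ of colors. Let $\mathscr P(\mathscr X)\subset\Delta$ consist of those with support $\mathscr X$. The model is any set $\Phi\subseteq\Delta$. For each $n$ there are an urn size $N=N(n)$ and a prior $\pi_n$ on the set $\Phi_N$ of configurations lying in $\Phi$.

The sample $x^n$ is drawn from a configuration $r^N$, which may lie outside $\Phi$. The samples for different $n$ may have any joint distribution. The posterior probability of $\mathscr A\subseteq\Phi$ is written $\pi(\mathscr A\,|\,x^n;c)$.

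A subset of $\Phi$ is called open if it is open relative to $\Phi$. This includes every subset of $\Phi$ that is open in the simplex.

## 4 Pólya L-divergence

Let $h(x)\triangleq x\log x$, with $h(0)=0$. For $b>0$, $c\ne0$ and $p,q\in\Delta$ with $q+bcp\ge0$, the Pólya L-divergence of [7] is

$$
\begin{aligned}
L_b^c(q\,\|\,p)&\triangleq-\sum_i p_i\log(q_i+bcp_i)+\frac1{bc}\sum_i q_i\log\frac{q_i}{q_i+bcp_i}\\
&=-\frac1{bc}\sum_i\big[h(q_i+bcp_i)-h(q_i)\big].
\end{aligned}
$$

The second line fixes the boundary values. If $q+bcp$ has a negative coordinate, the divergence is taken to be $+\infty$. For $c=0$ the definition is $L_b^0(q\,\|\,p)\triangleq-\sum_ip_i\log q_i-1$.

Since $h(x)-x$ is an antiderivative of $\log x$, both definitions are instances of

$$L_b^c(q\,\|\,p)=-1-\sum_{i=1}^m\int_0^{p_i}\log(q_i+bct)\,dt.\tag{3}$$

The function $\exp\{-1-L_b^c(q\,\|\,p)\}$ is jointly continuous in $(b,q,p)$ on the set where $b>0$, all $p_i>0$, and $q+bcp\ge0$. Indeed, $h$ is continuous on $[0,\infty)$, and for $c=0$ the function equals $\prod_iq_i^{p_i}$.

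## 5 Bayesian Sanov Theorem for Pólya Sampling

The asymptotic regime is that of [7]: $\beta(n)\triangleq n/N\to\beta\in(0,1)$ and $r^N\to r\in\mathscr P(\mathscr X)$. For $\mathscr B\subseteq\Phi$ and $\varepsilon>0$, put

$$L(q)\triangleq L^c_\beta(q\,\|\,r),\qquad L(\mathscr B)=L^c_\beta(\mathscr B\,\|\,r)\triangleq\inf_{q\in\mathscr B}L(q),$$

$$\mathscr B_\varepsilon\triangleq\{q\in\mathscr B: L(q)<L(\mathscr B)+\varepsilon\}.$$

Say that the prior *charges* $\mathscr B$ if $L(\mathscr B)<\infty$ and $\pi_n(\mathscr B_\varepsilon)^{1/n}\to1$ for every $\varepsilon>0$. A simple sufficient condition, which does not involve $r$, is

$$\pi_n(U)^{1/n}\to1\quad\text{for every nonempty open }U\subseteq\Phi.\tag{P}$$

Under (P), every point of $\Phi$ is a limit of configurations as $n\to\infty$, so it satisfies $q_i\ge-\beta c$ for all $i$. Hence $e^{-L}$ is continuous on $\Phi$. If $\mathscr B$ is open and $L(\mathscr B)<\infty$, then $\mathscr B_\varepsilon$ is open and nonempty, so $\mathscr B$ is charged.

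**Bayesian Sanov Theorem for Pólya Sampling.** *Let $c\in\mathbb Z$, $\beta(n)\to\beta\in(0,1)$ and $r^N\to r\in\mathscr P(\mathscr X)$. If the prior charges $\Phi$ and $\mathscr A\subseteq\Phi$, then with probability one*

$$\lim_{n\to\infty}\frac1n\log\pi(\mathscr A\,|\,x^n;c)=-\big\{L_\beta^c(\mathscr A\,\|\,r)-L_\beta^c(\Phi\,\|\,r)\big\}.\tag{4}$$

*In particular, under (P), formula (4) holds for every open $\mathscr A\subseteq\Phi$ with $L^c_\beta(\mathscr A\,\|\,r)<\infty$.*

*Proof.* Take $n$ large enough that $n\le N$. Define

$$g_n(q)\triangleq\Big(\prod_{i=1}^m\prod_{k=0}^{n_i-1}(q_i+kc/N)\Big)^{1/n},\qquad g(q)\triangleq e^{-1-L(q)},$$

and let $\|f\|_{\mathscr B}\triangleq\big(\sum_{q\in\mathscr B\cap\Phi_N}\pi_n(q)|f(q)|^n\big)^{1/n}$ be the $n$-norm on $\mathscr B$ with respect to the prior. The denominator of (1) does not depend on $q$, so Bayes' formula reads

$$\pi(\mathscr A\,|\,x^n;c)^{1/n}=\|g_n\|_{\mathscr A}\,\big/\,\|g_n\|_\Phi.\tag{5}$$

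*Step 1: $\nu^n\to r$ with probability one.* Fix a color $i$ and write $\rho=r_i^N$. Let $S_k$ count this color among the first $k$ draws, and put

$$M_k\triangleq\frac{S_k-k\rho}{N+kc}.$$

Given the first $k$ draws, the next has color $i$ with probability $(N\rho+cS_k)/(N+kc)=\rho+cM_k$. Also,

$$M_{k+1}-M_k=\frac{(S_{k+1}-S_k)-(\rho+cM_k)}{N+(k+1)c}.$$

Thus $M$ is a martingale, and by (2) its increments are at most $2/N$ in absolute value.

The Azuma–Hoeffding inequality [1], [9] states that a martingale with $M_0=0$ and $|M_{k+1}-M_k|\le d$ satisfies $\Pr(|M_n|\ge a)\le2e^{-a^2/(2nd^2)}$ for $a>0$. Since $\nu_i^n-\rho=M_n(N+nc)/n$, it gives, with (2),

$$\Pr\big(|\nu_i^n-r_i^N|\ge\varepsilon\big)\le2\exp\Big\{-\frac{n\varepsilon^2}{8(1+|c|)^2}\Big\}.$$

This is summable in $n$ for every $\varepsilon>0$, so the Borel–Cantelli Lemma proves the claim. From now on, fix an outcome for which $\nu^n\to r$.

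*Step 2: $\max_{\Phi_N}|g_n-g|\to0$.* If $f$ is monotone on $[0,j]$, then

$$\Big|\sum_{k=0}^{j-1}f(k)-\int_0^jf(s)\,ds\Big|\le\sum_{k=0}^{j-1}|f(k+1)-f(k)|=|f(j)-f(0)|.$$

Apply this to $f(s)=\log(q_i+sc/N)$ and $j=n_i$. Because $r_i<1$, for large $n$ we have $n_i<n$. Then, for every configuration, both $\alpha_i$ and $\alpha_i+cn_i$ lie in $[1,(1+|c|)N]$. Summing over $i$, substituting $s=nt$ and using (3), we obtain

$$\big|\log g_n(q)+1+L^c_{\beta(n)}(q\,\|\,\nu^n)\big|\le\frac mn\log\big((1+|c|)N\big)\qquad(q\in\Phi_N).\tag{6}$$

The right side tends to zero. By Section 4, $\exp\{-1-L^c_b(q\,\|\,p)\}$ is bounded and uniformly continuous on the compact set

$$\{(b,q,p)\in[\beta/2,1]\times\Delta\times\Delta:\ p\ge r/2,\ q+bcp\ge0\}.$$

For large $n$ and all $q\in\Phi_N$, this set contains both $(\beta(n),q,\nu^n)$ and $(\beta,q,r)$, because $q_i\ge\max\{0,-c\beta(n)\}$ and eventually $\beta(n)\ge\beta r_i$. The distance between these two points does not depend on $q$ and tends to zero. Together with (6), this proves the claim.

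*Step 3: the norms converge.* Let $\mathscr B$ be $\mathscr A$ or $\Phi$. By the triangle inequality and Step 2,

$$\big|\,\|g_n\|_{\mathscr B}-\|g\|_{\mathscr B}\big|\le\max_{\Phi_N}|g_n-g|\to0.\tag{7}$$

For every $\varepsilon>0$,

$$\pi_n(\mathscr B_\varepsilon)^{1/n}\,e^{-1-L(\mathscr B)-\varepsilon}\le\|g\|_{\mathscr B}\le e^{-1-L(\mathscr B)}.\tag{8}$$

As $\mathscr B$ is charged, $\|g_n\|_{\mathscr B}\to e^{-1-L(\mathscr B)}>0$. Substituting in (5) and taking logarithms gives (4). $\square$

## 6 Bayesian Nonparametric Consistency for Pólya Sampling

The consistency result of [7] follows, with no restriction on the number of minimizers of $L$ on $\Phi$.

**Corollary.** *In the regime of Section 5, suppose that the prior charges $\Phi$. Let $\varepsilon>0$ and $\mathscr C\triangleq\{q\in\Phi:L(q)>L(\Phi)+\varepsilon\}$. Then $\pi(\mathscr C\,|\,x^n;c)\to0$ with probability one.*

*Proof.* Relation (7) and the upper bound in (8) hold for every subset of $\Phi$. Hence (5) gives $\limsup_n\pi(\mathscr C\,|\,x^n;c)^{1/n}\le e^{-\varepsilon}<1$. $\square$

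## 7 The Assumptions in the Pólya Case

**Priors that qualify.** Condition (P) holds if every nonempty open subset of $\Phi$ meets $\Phi_N$ for all large $n$, and the smallest prior weight on $\Phi_N$ is $e^{-o(n)}$. The uniform prior meets the second requirement, since $|\Phi_N|\le N^m$.

**Positivity of the prior is not enough.** Take $m=2$, $c=0$, $N=2n$, $r^N=r=(\frac12,\frac12)$, $\Phi=\mathscr P(\mathscr X)$ and $\mathscr A=\{q\in\Phi:q_1<\frac12\}$. For $n\ge2$, give $r$ the prior mass $1-e^{-n^2}$, and divide the rest equally among the other configurations. All the printed hypotheses of [7] hold, and $L(\mathscr A)=L(r)=L(\Phi)$, so the right side of (4) is $0$. But every sample has probability $2^{-n}$ under $r$, whence

$$\pi(\mathscr A\,|\,x^n;0)\le\frac{2^ne^{-n^2}}{1-e^{-n^2}}.$$

The left side of (4) is therefore $-\infty$.

The bounds in [7] and [6] contain the prior weight of an optimizing configuration. Their passage to the limit treats this weight as $e^{-o(n)}$, and treats the optimum over configurations as converging to the optimum over the whole set. These two properties imply that the set is charged. The next result shows that the conclusion itself forces conditions of this kind.

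**Proposition.** *Assume the regime of Section 5.*

*(i) If the prior charges $\Phi$ and $L(\mathscr A)<\infty$, then (4) holds almost surely if and only if the prior charges $\mathscr A$.*

*(ii) If $L$ is bounded on $\Phi$, then (4) holds almost surely for each nonempty open $\mathscr A\subseteq\Phi$ if and only if (P) holds.*

The boundedness in (ii) is automatic for $c>0$. For $c<0$ it holds whenever $L$ is finite on $\Phi$. For $c=0$ it holds whenever $\Phi$ stays away from the boundary of $\Delta$.

*Proof.* Only necessity remains to be shown. Relations (5) and (7) hold for every prior.

(i) If $\mathscr A$ is not charged, there are $\varepsilon>0$ and $\theta\in(0,1)$ with $\pi_n(\mathscr A_\varepsilon)\le\theta^n$ for infinitely many $n$. For these $n$,

$$\|g\|_{\mathscr A}\le e^{-1-L(\mathscr A)}(\theta^n+e^{-n\varepsilon})^{1/n}.$$

The last factor tends to $\max\{\theta,e^{-\varepsilon}\}<1$, so (4) fails.

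(ii) For nonempty $\mathscr B$, write $a_n(\mathscr B)\triangleq\|g\|_{\mathscr B}/\sup_{\mathscr B}g$. Then $a_n(\mathscr B)\le\pi_n(\mathscr B)^{1/n}\le1$. Since $g$ is bounded away from zero on $\Phi$, relations (4), (5) and (7) give $a_n(U)/a_n(\Phi)\to1$ for every nonempty open $U$.

Fix $\varepsilon>0$. The nonempty sets among $U_j=\{q\in\Phi:|L(q)-j\varepsilon|<\varepsilon\}$, $j\in\mathbb Z$, form a finite open cover of $\Phi$, say with $J$ members. For each $n$, one of them has prior mass at least $1/J$, and for that one $a_n(U_j)\ge J^{-1/n}e^{-2\varepsilon}$. Hence $\liminf_n a_n(\Phi)\ge e^{-2\varepsilon}$. As $\varepsilon$ is arbitrary, $a_n(\Phi)\to1$. Then $a_n(U)\to1$ for every nonempty open $U$, which implies (P). $\square$

**Limits $r$ with zero coordinates.** Following [7], we took $r$ to have support $\mathscr X$. The assertion of the Theorem under (P) remains true for every $r\in\Delta$. For $c<0$ zeros cannot occur, since $r_i\ge-\beta c$. For $c>0$ the proof needs neither $r_i>0$ nor $r_i<1$.

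For $c=0$, Step 1 is unchanged, and $g(q)=\prod_{i:r_i>0}q_i^{r_i}$ is continuous on $\Delta$. Let $\mathscr B$ be $\mathscr A$ or $\Phi$. We have $g_n(q)\le\prod_{i:r_i>0}q_i^{\nu_i^n}$, and the right side converges to $g$ uniformly. Hence $\limsup_n\|g_n\|_{\mathscr B}\le e^{-1-L(\mathscr B)}$. By (P), the open set $\mathscr B_\varepsilon$ contains a configuration, so $V=\{q\in\mathscr B_\varepsilon:\min_iq_i>\delta\}$ is open and nonempty for some $\delta>0$. On $V$, $g_n\to g$ uniformly. Applying (P) to $V$ gives $\liminf_n\|g_n\|_{\mathscr B}\ge e^{-1-L(\mathscr B)-\varepsilon}$, and (4) follows from (5).

## 8 Summary

The $n$-th root of a posterior probability is a ratio of two $n$-norms. Under Pólya sampling, the function inside these norms converges uniformly, with probability one, because its logarithm is a Riemann sum for the integral in (3). When the prior charges the two sets involved, each norm tends to the supremum of the limit function, and this is the Pólya BST. The same argument covers sampling with replacement, without replacement and with reinforcement, whether or not the model is correctly specified.
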